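\documentclass[a4paper, 12pt]{article}
\usepackage{amsmath, amsthm, amssymb, mathrsfs}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\newcommand{\A}{\mathscr{A}}
\newcommand{\GG}{\mathscr{G}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\dhat}{\hat d}
\newcommand{\Xbar}{\overline{X}}
\newcommand{\Tbar}{\overline{T}}
\newcommand{\qbar}{\overline{q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Li}{\mathrm{Li}_2}
\newcommand{\eps}{\varepsilon}

\title{On the error probabilities of the pursuit learning algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

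\maketitle

\begin{abstract}
Pursuit learning is a standard estimator algorithm for learning automata. Martin and Tilak proved that it is $\eps$-optimal for one family of vanishing tuning parameters. In this paper we characterize all tuning sequences for which it is $\eps$-optimal, find the exact exponential rate of the error probability, and give a tuning sequence that asymptotically minimizes the number of iterations. For a fixed tuning parameter $\lambda$ and a unique second-best action, we show that the probability of failure has exact order $\lambda^{3/2}e^{-I/\lambda}$, where $I$ is an explicit dilogarithm.
\end{abstract}

\section{Introduction}
\label{S:intro}

A learning automaton chooses repeatedly among finitely many actions, and each choice is rewarded with an unknown probability that depends on the action \citep{narendra1989}. Its task is to move its sampling distribution onto the action that is rewarded most often. Direct algorithms, such as linear reward-inaction, base each move on the latest response. Estimator algorithms \citep{thathachar1985} base it on running estimates of all the reward probabilities.

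Our subject is the \emph{pursuit learning algorithm} \citep{oommen1990, rs1996}, which at iteration $t$ moves the sampling distribution a fraction $\lambda_t$ of the way towards the action with the largest estimate. Large steps concentrate the distribution quickly, but they may leave the best action with too few trials to recover from an unlucky start.

The usual guarantee for such an algorithm is $\eps$-optimality: after some number $T^\star$ of iterations, the best action has sampling probability above $1-\eps$, with probability above $1-\delta$. \citet{mt2012} found a gap in the early proofs of this property, and established it for $\lambda_t = 1-\theta^{1/t}$ with $e^{-1}<\theta<1$. Later work treated variants of the algorithm with a small fixed parameter; see Section~\ref{SS:old}. These results give sufficient conditions and upper bounds on $T^\star$. They leave open which conditions are necessary, how large $T^\star$ really is, and how the algorithm is best tuned.

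The goal of this paper is to answer these questions with matching upper and lower bounds. Theorem~\ref{thm:iff} gives a necessary and sufficient condition on an arbitrary tuning sequence. Theorem~\ref{thm:rate} gives the exact exponential rate of the error probability. In the setting of Martin and Tilak, this determines the smallest $T^\star$ up to a factor $1+o(1)$ as $\delta \to 0$, uniformly in $\eps$, and the result is a power of $\ln(1/\delta)$ greater than one. Theorem~\ref{thm:best} gives a tuning sequence that needs only
\[ \ln(1/\delta) \, \exp\Bigl\{ (1+o(1)) \sqrt{8\ln(1/\eps)\ln\ln(1/\delta)} \Bigr\} \]
iterations, and shows that no sequence can improve the constant 8. Theorem~\ref{thm:fixed} finds the failure probability for fixed $\lambda$, up to constant factors when the second-best action is unique. The main tool is a ballot-type result for competing sample means, stated in Section~\ref{SS:ballot}.

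\section{Pursuit learning algorithm}
\label{S:pl}

\subsection{Notation and description of the algorithm}
\label{SS:notation}

There are $r \geq 2$ actions, labeled $1,\ldots,r$. Each play of action $i$ produces an independent Bernoulli reward with mean $d_i$. We assume throughout that
\[ 1 > d_1 > d_2 \geq \cdots \geq d_r \geq 0 \quad \text{and} \quad d_2 > 0. \]
A \emph{tuning sequence} is any deterministic sequence $\lambda_1,\lambda_2,\ldots$ in $[0,1)$. Algorithm~\ref{algo:pl} is the version studied by \citet{mt2012}. Ties may be broken by any rule that uses only the past and independent randomization. We call $m(t)$ the \emph{leader}, and write $\A_t$ for the history through iteration $t$.

\begin{algorithm}[ht]
\smallskip
\begin{enumerate}
\item For each $i$, put $\pi_i(0)=1/r$, and let $\dhat_i(0)$ be the average reward in $n_0 \geq 1$ preliminary plays of action $i$.
\item For $t=1,2,\ldots$, do the following.
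\begin{enumerate}
\item Draw an action $\alpha(t)$ from $\pi(t-1)$ and observe its reward $X(t)$.
\item Let $N_i(t)$ be the number of plays of action $i$ in iterations $1,\ldots,t$. Let $\dhat_i(t)$ be their average reward, or $\dhat_i(0)$ if $N_i(t)=0$. Choose $m(t) \in \arg\max_i \dhat_i(t)$.
\item For each $i$, put $\pi_i(t) = (1-\lambda_t)\pi_i(t-1) + \lambda_t \one\{m(t)=i\}$.
\end{enumerate}
\end{enumerate}
\caption{\bf-- Pursuit Learning.}
\label{algo:pl}
\end{algorithm}

For $x,p \in (0,1)$, define
\[ \kappa(x,p) = 1 - \Bigl(\frac{p}{x}\Bigr)^x \Bigl(\frac{1-p}{1-x}\Bigr)^{1-x}, \qquad \kappa = \kappa(d_2,d_1) \in (0,1). \]
Thus $-\ln(1-\kappa)$ is the Kullback--Leibler divergence of Bernoulli$(d_2)$ from Bernoulli$(d_1)$. The tuning sequence enters through
\[ w_t = \prod_{s=1}^t (1-\lambda_s), \qquad S_t = \sum_{s=0}^{t-1} w_s, \qquad \Pi_t = \prod_{s=0}^{t-1} \Bigl(1-\frac{\kappa w_s}{r}\Bigr), \]
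where $w_0=1$ and a subscript $\infty$ denotes the limit. Iterating Step~2(c) gives
\begin{equation}
\label{eq:iterate}
\frac{\pi_i(t)}{w_t} = \frac{\pi_i(s)}{w_s} + \sum_{u=s+1}^t \frac{\lambda_u}{w_u} \one\{m(u)=i\}, \quad 0 \leq s \leq t.
\end{equation}
In particular, $\pi_i(t) \geq w_t/r$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d_1,\ldots,d_r$ and $n_0$, and never on the tuning sequence.

\subsection{Error probabilities and $\eps$-optimality}
\label{SS:conv}

For $\eps \in (0,1/2)$, the range used throughout, consider the two error probabilities
\[ q_\eps(t) = \prob\{\pi_1(t) \leq 1-\eps\}, \qquad \qbar_\eps(t) = \prob\{\pi_1(u) \leq 1-\eps \text{ for some } u \geq t\}. \]

\begin{definition}
\label{def:opt}
Pursuit learning with a given tuning sequence is \emph{$\eps$-optimal} if
\[ T^\star(\eps,\delta) = \sup\{t \geq 0: q_\eps(t) \geq \delta\} \]
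is finite for all $\eps \in (0,1/2)$ and $\delta \in (0,1)$.
\end{definition}

This is the notion adopted by \citet{mt2012}, and $T^\star(\eps,\delta)$ is the smallest integer for which the conclusion of their main theorem holds. We define $\Tbar(\eps,\delta) \geq T^\star(\eps,\delta)$ in the same way from $\qbar_\eps$. It controls the whole future of the sample path. For a fixed parameter $\lambda_t \equiv \lambda$, the traditional requirement is instead that $\limsup_t q_\eps(t) \to 0$ as $\lambda \to 0$.

\subsection{Existing results on $\eps$-optimality}
\label{SS:old}

The closest earlier result is Theorem~1 of \citet{mt2012}, which gives $\eps$-optimality for
\begin{equation}
\label{eq:mt}
\lambda_t = 1-\theta^{1/t}
\end{equation}
when $e^{-1}<\theta<1$. Their proof leads to an error bound that decays exponentially in $t^{1+\ln\theta}$, with a constant taken from Hoeffding's inequality, and they describe the resulting bound on $T^\star$ as conservative. They also note that almost sure convergence follows from \citet{tmm2011}. For a small fixed parameter, \citet{zhang2014} prove $\eps$-optimality, in the traditional sense, of an absorbing version of the algorithm. \citet{zhang2016} do the same for the discretized version, whose finite-time behavior is studied by \citet{zhang2020}. We know of no lower bounds that match any of these results.

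Lower bounds are available for related algorithms. For two-action linear reward-inaction, \citet{lpt2004} show that failure has positive probability if $\sum_t \prod_{s \leq t}(1-d_2\lambda_s)<\infty$. They also find sharp thresholds within parametric families of steps. Our criterion is an analogue of theirs and, like them, we get lower bounds from paths that never move towards the best action. Its sufficiency rests on the familiar principle of being greedy in the limit with infinite exploration \citep{singh2000}. Failure probabilities of greedy rules, which always play the leader, are studied by \citet{banihashem2023} and \citet{zhou2026} through boundary crossings of the reward sequences. In pursuit learning, trailing actions continue to be played at a rate that depends on the past leaders, and this changes both the exponent and the prefactor.

\section{A sharp analysis of pursuit learning}
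\label{S:analysis}

\subsection{A ballot-type result}
\label{SS:ballot}

We first estimate the chance that one sample mean stays ahead of the others when the order of play is fixed in advance. Let $X_{i,n}$, for $1 \leq i \leq r$ and $n \geq 1$, be independent Bernoulli$(p_i)$ variables, and let $\Xbar_{i,n}$ be the average of $X_{i,1},\ldots,X_{i,n}$. Put $\Xbar_{2,0}=1$, and $\Xbar_{i,0}=0$ for $i \neq 2$. Fix an infinite sequence of actions, let $n_i(t)$ count the occurrences of $i$ among its first $t$ terms, and write $Z_i(t) = \Xbar_{i,n_i(t)}$.

\begin{lemma}
\label{lem:ballot}
{\rm (a)} For every $T \geq 1$,
\[ \prob\Bigl\{ Z_2(t) > \max_{j \neq 2} Z_j(t) \text{ for all } t \leq T \Bigr\} \geq \prod_{j \neq 2} \E\bigl[\{p_2 - Z_j(T)\}^+\bigr]. \]
{\rm (b)} Suppose that $p_1=p_2=p$, that $0 < 3\eta \leq \min\{p,1-p\}$, and that $n_1(\infty)=N<\infty$ and $n_2(\infty)=\infty$. For an integer $R \geq 1$, let $I_R$ be the event that
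\begin{itemize}
\item[\rm (i)] $N|\Xbar_{1,N}-p| \leq R$;
\item[\rm (ii)] $Z_2(t)-Z_1(t) \geq -R\{1/n_1(t)+1/n_2(t)\}$ whenever both counts are positive; and
\item[\rm (iii)] $|\Xbar_{i,n}-p| \leq \eta + R/n$ for $i=1,2$ and all $n \geq 1$.
\end{itemize}
Then $\prob\{I_R\} \leq C_{p,\eta} R^3 (N+1)^{-3/2}$, where $C_{p,\eta}$ depends only on $p$ and $\eta$.
\end{lemma}

The proof, in Appendix~\ref{S:ballot}, builds on the classical backwards martingale proof of the ballot theorem \citep[Chap.~4]{durrett2019}. The power $3/2$ is the one that arises for a single random walk held above zero against its drift \citep{iglehart1974}. What matters here is that both bounds hold for every order of play.

\subsection{Main results}
\label{SS:main}

We use two standard facts \citep[Chap.~4]{durrett2019}. The first is Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $y$ with probability at most $1/y$. The second is L\'evy's extension of the Borel--Cantelli lemma, by which the events $\{\sum_t \pi_i(t)=\infty\}$ and $\{N_i(t) \to \infty\}$ agree almost surely. On these events $\dhat_i(t) \to d_i$ almost surely, by the strong law.

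Let $f_p$ be the Bernoulli$(p)$ mass function. Direct calculation gives
\begin{equation}
\label{eq:lr}
\frac{f_x(y)}{f_p(y)} = \frac{e^{\beta(x,p)(y-x)}}{1-\kappa(x,p)}, \quad y \in \{0,1\}, \qquad \text{where } \beta(x,p) = \ln\frac{x(1-p)}{p(1-x)}.
\end{equation}
Put $\beta_0 = -\beta(d_2,d_1)>0$. The next lemma controls the estimates at all times simultaneously.

\begin{lemma}
\label{lem:upper}
Let $x \in (d_2,d_1)$. For all $T \geq 1$, $j \geq 2$ and $y \geq 0$,
\begin{gather*}
\prob\{\dhat_1(t) \leq x \text{ for some } t \geq T\} \leq \prod_{s<T}\Bigl(1-\frac{\kappa(x,d_1)w_s}{r}\Bigr) \leq e^{-\kappa(x,d_1)S_T/r}, \\
\prob\Bigl\{\dhat_j(t) \geq x \text{ and } \sum_{s<t}\pi_j(s) \geq y \text{ for some } t\Bigr\} \leq e^{-\kappa(x,d_2)y}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $W_i(t) = N_i(t)\{\dhat_i(t)-x\}$, whose increments are $\one\{\alpha(t)=i\}\{X(t)-x\}$. By \eqref{eq:lr}, a Bernoulli$(p)$ variable $X$ satisfies $\E e^{\beta(x,p)(X-x)} = 1-\kappa(x,p)$. Hence
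\[ e^{\beta(x,d_1)W_1(t)} \Big/ \prod_{s<t}\{1-\kappa(x,d_1)\pi_1(s)\} \]
is a martingale started at 1. Since $\beta(x,d_1)<0$, its numerator is at least 1 when $\dhat_1(t) \leq x$. The first claim follows from $\pi_1(s) \geq w_s/r$ and Ville's inequality. Similarly, since $\beta(x,d_2)>0$ and $d_j \leq d_2$, the process $\exp\{\beta(x,d_2)W_j(t) + \kappa(x,d_2)\sum_{s<t}\pi_j(s)\}$ is a supermartingale. This gives the second claim.
\end{proof}

For lower bounds we use the events $E_T = \{m(1)=\cdots=m(T)=2\}$. On $E_T$ we have $\pi(t)=\pi^0(t)$ for $t \leq T$, where $\pi^0(t)$ is the probability vector with $\pi_j^0(t)=w_t/r$ for all $j \neq 2$. Summing \eqref{eq:iterate} over $i \geq 2$ shows that
\begin{equation}
\label{eq:slow}
1-\pi_1(t) \geq \Bigl(1-\frac{w_T}{r}\Bigr)\frac{w_t}{w_T} \quad \text{on $E_T$, for all $t \geq T$}.
\end{equation}
For any probability vector $\pi$, define the tilted probability vector $\tilde\pi$ by
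\begin{equation}
\label{eq:tilt}
\tilde\pi_1 = \frac{(1-\kappa)\pi_1}{1-\kappa\pi_1}, \qquad \tilde\pi_j = \frac{\pi_j}{1-\kappa\pi_1}, \quad j \geq 2.
\end{equation}
Finally, let $\nu = 1+\frac12\#\{j: d_j=d_2\}$, so that $\nu=3/2$ when the second-best action is unique.

\begin{lemma}
\label{lem:lower}
For every tuning sequence and every $T \geq 1$, we have $\prob\{E_T\} \geq c\,S_T^{-\nu}\,\Pi_T$.
\end{lemma}

\begin{proof}
With probability at least $c$, the preliminary plays give $\dhat_2(0)=1$ and $\dhat_j(0)=0$ for $j \neq 2$. Condition on this. Consider a reference process whose actions are drawn independently from $\pi^0(0),\pi^0(1),\ldots$. Any sequence of $T$ actions and rewards along which action 2 is always the strict leader has the same probability for the algorithm as for the reference process. Conditioning on the reference actions and applying Lemma~\ref{lem:ballot}(a) with $p_i=d_i$, we get
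\[ \prob\{E_T\} \geq c\,\E\prod_{j \neq 2} g_j(n_j(T)), \qquad \text{where } g_j(n) = \E\bigl[(d_2-\Xbar_{j,n})^+\bigr] > 0, \]
and the $n_j(T)$ are now the random reference counts.

If $d_j<d_2$, then $g_j(n) \geq d_2-d_j$. If $d_j=d_2$, then $g_j(n) \geq c(n+1)^{-1/2}$ by the central limit theorem. For $j=1$ and large $n$, take $k=\lfloor nd_2 \rfloor-1$, so that $1 \leq nd_2-k<2$. By \eqref{eq:lr} and Stirling's formula,
\[ g_1(n) \geq \frac1n \binom{n}{k} d_2^k(1-d_2)^{n-k} \, e^{\beta_0(k-nd_2)}(1-\kappa)^n \geq c(n+1)^{-3/2}(1-\kappa)^n. \]
After decreasing $c$, the final bound holds for all $n \geq 0$. With $V=T-n_2(T)$, it follows that
\[ \prob\{E_T\} \geq c\,\E\bigl[(1-\kappa)^{n_1(T)}(1+V)^{-\nu}\bigr] = c\,\Pi_T\,\tilde\E\bigl[(1+V)^{-\nu}\bigr], \]
where under $\tilde\E$ the actions are drawn independently from the $\tilde\pi^0(s)$. Since $\tilde\pi_2^0(s) \geq \pi_2^0(s) \geq 1-w_s$, we have $\tilde\E V \leq S_T$. Jensen's inequality and $S_T \geq 1$ complete the proof.
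\end{proof}

Together, the two lemmas tell us exactly when the algorithm converges.

\begin{theorem}
\label{thm:iff}
{\rm (a)} If $w_t \to 0$, then $\pi_1(t)$ converges almost surely to $0$ or $1$, and the failure event $F=\{\pi_1(t) \to 0\}$ satisfies
\[ c\,S_\infty^{-\nu}\,\Pi_\infty \leq \prob\{F\} \leq \Pi_\infty. \]
Both bounds are zero when $S_\infty=\infty$.

{\rm (b)} For any tuning sequence, the following are equivalent: $\pi_1(t) \to 1$ almost surely; the algorithm is $\eps$-optimal; $q_\eps(t) \to 0$ for some $\eps \in (0,1/2)$; and
\begin{equation}
\label{eq:cond}
\prod_{t=1}^\infty (1-\lambda_t) = 0 \quad \text{and} \quad \sum_{t=1}^\infty \prod_{s=1}^t (1-\lambda_s) = \infty.
\end{equation}
\end{theorem}

\begin{proof}
(a) Suppose $\pi_1(t) \not\to 1$. Then $\limsup_t \pi_j(t)>0$ for some $j \geq 2$. Hence $\sum_t \pi_j(t)=\infty$ and, almost surely, $\dhat_j(t) \to d_j$. By \eqref{eq:iterate} and $w_t \to 0$, action $j$ leads infinitely often, so $\liminf_t \dhat_1(t) \leq d_2<d_1$. Therefore, almost surely on $\{\pi_1(t) \not\to 1\}$,
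\begin{equation}
\label{eq:fail}
\sum_t \pi_1(t)<\infty, \qquad N_1(\infty)<\infty, \qquad \lim_t \dhat_1(t) \leq d_2.
\end{equation}
This proves the dichotomy. The upper bound follows from the first part of Lemma~\ref{lem:upper} on letting $x \downarrow d_2$ and then $T \to \infty$. The lower bound follows from Lemma~\ref{lem:lower}, because $\bigcap_T E_T \subset F$.

(b) By (a), condition \eqref{eq:cond} implies the first statement. The first implies the second, and the second implies the third. Suppose \eqref{eq:cond} fails. If $w_\infty=0$, then $S_\infty<\infty$ and $q_\eps(t) \to \prob\{F\}>0$. If $w_\infty>0$, choose $T \geq 1$ with $w_\infty/w_T \geq 2\eps$. Then \eqref{eq:slow} gives $q_\eps(t) \geq \prob\{E_T\}>0$ for all $t \geq T$.
\end{proof}

Next we find the rate. For $\eta \in (0,1)$, put
\[ \tau(t,\eta) = \min\{s \geq 0: w_s \leq w_t/\eta\} \leq t. \]
By \eqref{eq:slow}, an error occurs at time $t$ if action 2 leads until roughly time $\tau(t,\eps)$. The following theorem says that, on the exponential scale, there is no likelier way to make an error.

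\begin{theorem}
\label{thm:rate}
Suppose \eqref{eq:cond} holds, and let $0<\eps_1<\eps<\eps_2<1$. Then, as $t \to \infty$,
\begin{equation}
\label{eq:rate.lower}
q_\eps(t) \geq \exp\bigl\{-(\kappa/r+o(1))\,S_{\tau(t,\eps_2)}\bigr\}.
\end{equation}
If also $\lambda_tS_t \to 0$, which is automatic when $\lambda_t$ is nonincreasing or $O(1/t)$, then
\begin{equation}
\label{eq:rate.upper}
\qbar_\eps(t) \leq \exp\bigl\{-(\kappa/r-o(1))\,S_{\tau(t,\eps_1)}\bigr\}.
\end{equation}
In particular, if \eqref{eq:cond} holds and $t\lambda_t \to b \in (0,1]$, then
\begin{equation}
\label{eq:rate}
-\ln q_\eps(t) \sim -\ln \qbar_\eps(t) \sim \frac{\kappa}{r}\,\eps^{(1-b)/b}\,S_t.
\end{equation}
\end{theorem}

\begin{proof}
Under \eqref{eq:cond}, we have $\tau(t,\eta) \to \infty$ and $\ln\Pi_T \sim -\kappa S_T/r$. Take $T=\tau(t,\eps_2)$ in \eqref{eq:slow}. The right-hand side is at least $(1-w_T/r)\eps_2$, which exceeds $\eps$ for large $t$. So \eqref{eq:rate.lower} follows from Lemma~\ref{lem:lower}.

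For \eqref{eq:rate.upper}, the idea is that an overestimated inferior action is played many times, and so is corrected, before it can gain much probability. Take $t$ so large that $\sigma=\tau(t,\eps_1) \geq 1$, and put
\[ \Lambda = \sup_{s \geq \sigma}\lambda_s>0, \qquad h = \frac{\eps-\eps_1}{2r}, \qquad y = h\lfloor h/\Lambda \rfloor. \]
For $j \geq 2$, let $V_j(\sigma-1)=0$ and $V_j(u)=(1-\lambda_u)V_j(u-1)+\lambda_u\one\{m(u)=j\}$ for $u \geq \sigma$. Then
\[ \pi_j(u) = \frac{w_u}{w_{\sigma-1}}\,\pi_j(\sigma-1) + V_j(u). \]
By the minimality of $\sigma$, we have $w_u/w_{\sigma-1}<\eps_1$ for $u \geq t$. So if $1-\pi_1(u) \geq \eps$ for some $u \geq t$, then some $V_j$ reaches $2h$. Let $v \geq \sigma$ be the first time it does so.

Since $V_j$ increases at time $v$, we have $m(v)=j$ and hence $\dhat_j(v) \geq \dhat_1(v)$. Since $V_j$ starts at zero and increases by at most $\Lambda$ per step, it is at least $h$ at each of the $\lfloor h/\Lambda \rfloor$ times preceding $v$. Thus $\sum_{s<v}\pi_j(s) \geq y$. For any $x \in (d_2,d_1)$, either $\dhat_1(v) \leq x$ or $\dhat_j(v) \geq x$. Lemma~\ref{lem:upper} now gives the finite-time bound
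\begin{equation}
\label{eq:finite}
\qbar_\eps(t) \leq e^{-\kappa(x,d_1)S_\sigma/r} + (r-1)\,e^{-\kappa(x,d_2)y}.
\end{equation}
Because $\Lambda S_\sigma \leq \sup_{s \geq \sigma}\lambda_sS_s \to 0$, we have $y/S_\sigma \to \infty$, and the second term is negligible. Letting $x \downarrow d_2$ proves \eqref{eq:rate.upper}.

We now check the two sufficient conditions for $\lambda_tS_t \to 0$. If $\lambda_t=O(1/t)$, use $S_t=o(t)$. If $\lambda_t$ is nonincreasing, use $\lambda_{s+1}w_s=w_s-w_{s+1}$ to get $\lambda_tS_t \leq \lambda_tS_k+w_k$ for $k \leq t$. The case $k=0$ shows that $\lambda_t \to 0$, and then $\limsup_t \lambda_tS_t \leq w_k$ for every $k$.

Finally, if $t\lambda_t \to b \in (0,1]$, then $w_{\lfloor zt \rfloor}/w_t \to z^{-b}$ for each $z>0$. Hence $\tau(t,\eta) \sim \eta^{1/b}t$. By Karamata's theorem \citep[Sec.~1.5]{bgt1987}, $S_t$ is regularly varying with index $1-b$, so $S_{\tau(t,\eta)} \sim \eta^{(1-b)/b}S_t$. Let $\eps_1 \uparrow \eps$ and $\eps_2 \downarrow \eps$ to get \eqref{eq:rate}.
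\end{proof}

Specializing to \eqref{eq:mt} gives the sharp form of the theorem of \citet{mt2012}. Here $\gamma$ is Euler's constant.

\begin{corollary}
Let $\lambda_t=1-\theta^{1/t}$ with $\theta \in (0,1)$, and put $b=-\ln\theta$. The algorithm is $\eps$-optimal if and only if $\theta \geq e^{-1}$. If $\theta=e^{-1}$, then $q_\eps(t)$ and $\qbar_\eps(t)$ are both $t^{-\kappa e^{-\gamma}/r+o(1)}$. If $\theta>e^{-1}$, then as $\delta \to 0$, uniformly in $\eps \in (0,1/2)$,
\[ T^\star(\eps,\delta) \sim \Tbar(\eps,\delta) \sim \eps^{-1/b}\,t_\delta, \qquad \text{where } t_\delta = \Bigl\{\frac{r(1-b)e^{b\gamma}}{\kappa}\,\ln\frac1\delta\Bigr\}^{1/(1-b)}. \]
\end{corollary}

\begin{proof}
We have $t\lambda_t \to b$ and $w_t \sim e^{-b\gamma}t^{-b}$. So the first two claims follow from Theorems~\ref{thm:iff} and~\ref{thm:rate}. Let $b<1$. Then $\kappa S_{\lfloor zt_\delta \rfloor}/r \sim z^{1-b}\ln(1/\delta)$ for each $z>0$. Fix $\eta \in (0,1/4)$. None of the error terms below depends on $\eps$.

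For $T=\lfloor(1-\eta)t_\delta\rfloor$ and small $\delta$, Lemma~\ref{lem:lower} gives $\prob\{E_T\} \geq \delta$. For $t=\lceil(1-2\eta)\eps^{-1/b}t_\delta\rceil \geq T$, the right-hand side of \eqref{eq:slow} is $(1+o(1))(T/t)^b>\eps$. Hence $T^\star \geq (1-2\eta)\eps^{-1/b}t_\delta$.

In the other direction, Lemma~\ref{lem:upper} with $x=(d_1+d_2)/2$ and $y=S_s/r$ gives
\[ \prob\{m(u) \neq 1 \text{ for some } u \geq s\} \leq re^{-cS_s}. \]
Take $s=\lceil(1+\eta)\eps_0^{-1/b}t_\delta\rceil$, with a constant $\eps_0 \in (0,1/2)$ so small that this bound is $o(\delta)$. By \eqref{eq:rate}, also $q_{\eps_0}(s)=o(\delta)$. By \eqref{eq:iterate}, the ratio $\{1-\pi_1(u)\}/w_u$ is nondecreasing in $u$. Outside the two exceptional events, it is constant for $u \geq s$ and less than $\eps_0/w_s$. In that case, for all $u \geq (1+2\eta)\eps^{-1/b}t_\delta$,
\[ 1-\pi_1(u) < \eps_0w_u/w_s = (1+o(1))\,\eps_0(s/u)^b < \eps. \]
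Hence $\Tbar \leq (1+2\eta)\eps^{-1/b}t_\delta$ for small $\delta$.
\end{proof}

Every $\eps$-optimal sequence of the form \eqref{eq:mt} therefore needs at least a power of $\ln(1/\delta)$ greater than one. Other tuning sequences do better, and we can identify the limit of what is possible.

\begin{theorem}
\label{thm:best}
Fix $\eps \in (0,1/2)$, and write $\ell=\ln(1/\eps)$ and $L=\ln(1/\delta)$. Every tuning sequence satisfies
\begin{equation}
\label{eq:limit}
\limsup_{\delta \to 0} \frac{\ln\{T^\star(\eps,\delta)/L\}}{\sqrt{\ln L}} \geq \sqrt{8\ell}.
\end{equation}
For the sequence
\begin{equation}
\label{eq:best}
\lambda_t = 1-\exp\bigl\{\sqrt{2\ell\ln t}-\sqrt{2\ell\ln(t+1)}\bigr\},
\end{equation}
which does not depend on $\delta$ or on the environment, both $T^\star(\eps,\delta)$ and $\Tbar(\eps,\delta)$ are equal to $L\exp\{(1+o(1))\sqrt{8\ell\ln L}\}$ as $\delta \to 0$.
\end{theorem}

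\begin{proof}
For \eqref{eq:best}, we have $\lambda_t=O(1/t)$, and $w_t=\exp\{-\sqrt{2\ell\ln(t+1)}\}$ is slowly varying. So $S_t \sim tw_t$ by Karamata's theorem, and Theorem~\ref{thm:rate} applies. For $\eta=e^{-\ell'} \in (0,1)$, solving $w_s \leq w_t/\eta$ gives $\ln\tau(t,\eta)=\ln t-\ell'\sqrt{(2/\ell)\ln t}+O(1)$. Therefore
\[ \ln S_{\tau(t,\eta)} = \ln t - \bigl(\ell'\sqrt{2/\ell}+\sqrt{2\ell}\bigr)\sqrt{\ln t} + O(1). \]
Letting $\ell' \to \ell$ from both sides, we find that $-\ln q_\eps(t)$ and $-\ln\qbar_\eps(t)$ are both of the form $t\exp\{-(1+o(1))\sqrt{8\ell\ln t}\}$. Inverting this relation proves the second claim.

For \eqref{eq:limit} we may assume \eqref{eq:cond}, since otherwise $T^\star=\infty$ for small $\delta$ by Theorem~\ref{thm:iff}. Suppose the left-hand side of \eqref{eq:limit} is less than some $B \in (0,\infty)$. Fix $\eta=e^{-\ell'} \in (\eps,1)$ and, for $k \geq 1$, define
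\[ t_k=\min\{t: w_t \leq \eta^k\}, \qquad v_k=\sqrt{\ln S_{t_k}}. \]
The sequence $v_k$ is nondecreasing and tends to infinity. Since $w_{t_{k+1}-1}>\eta^{k+1}$, we have $\tau(t_{k+1}-1,\eta) \leq t_k$. As $\kappa/r<1$, inequality \eqref{eq:rate.lower} gives $q_\eps(t_{k+1}-1) \geq \exp(-S_{t_k})$ for large $k$. In other words, $T^\star \geq t_{k+1}-1$ when $L=S_{t_k}$. By the choice of $B$, it follows that $t_{k+1} \leq S_{t_k}e^{Bv_k}$ for large $k$. Combining this with $S_{t_{k+1}}-S_{t_k} \leq \eta^kt_{k+1}$ yields
\begin{equation}
\label{eq:rec}
v_{k+1}^2-v_k^2 \leq \ln\bigl(1+e^{Bv_k-k\ell'}\bigr),
\end{equation}
and hence
\begin{equation}
\label{eq:rec2}
2(v_{k+1}-v_k) \leq \frac{\ln 2}{v_k} + \Bigl(B-\frac{k\ell'}{v_k}\Bigr)^+.
\end{equation}
By \eqref{eq:rec2}, $a=\limsup_k v_k/k$ is finite. If $Ba<\ell'$, then the right-hand side of \eqref{eq:rec} is summable, which contradicts $v_k \to \infty$. So $a \geq \ell'/B>0$. Since $a \leq \limsup_k(v_{k+1}-v_k)$, inequality \eqref{eq:rec2} gives $2a \leq B-\ell'/a$. Thus $B \geq 2a+\ell'/a \geq \sqrt{8\ell'}$, and we let $\ell' \uparrow \ell$.
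\end{proof}

Our last result concerns a fixed tuning parameter, the usual choice in applications. Let $\Li(z)=\sum_{k \geq 1}z^k/k^2$ be the dilogarithm.

\begin{theorem}
\label{thm:fixed}
Let $\lambda_t \equiv \lambda \in (0,1)$ and $I=\Li(\kappa/r)$. Then $q_\eps(t) \to \prob\{F\}$ for every $\eps$, and
\begin{equation}
\label{eq:fixed}
c\,\lambda^\nu e^{-I/\lambda} \leq \prob\{F\} \leq e^{-I/\lambda}.
\end{equation}
If the second-best action is unique, then
\begin{equation}
\label{eq:exact}
c\,\lambda^{3/2}e^{-I/\lambda} \leq \prob\{F\} \leq C\,\lambda^{3/2}e^{-I/\lambda}.
\end{equation}
\end{theorem}

\begin{proof}
Here $S_\infty=1/\lambda$. With $z=\kappa/r$, expanding the logarithms gives
\[ -\ln\Pi_\infty = \sum_{k \geq 1}\frac{z^k}{k\{1-(1-\lambda)^k\}}. \]
Since $1-k\lambda \leq (1-\lambda)^k \leq (1+k\lambda)^{-1}$, the factor $\{1-(1-\lambda)^k\}^{-1}$ lies between $1/(k\lambda)$ and $1+1/(k\lambda)$. Hence $(1-z)e^{-I/\lambda} \leq \Pi_\infty \leq e^{-I/\lambda}$. Theorem~\ref{thm:iff}(a) now gives everything except the upper bound in \eqref{eq:exact}, which is proved in Appendix~\ref{S:prefactor}.
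\end{proof}

\section{Discussion}
\label{S:discuss}

In this paper we have found matching upper and lower bounds for the error probabilities of pursuit learning. In every case the exponent depends on the environment only through $\kappa/r$. The upper bounds \eqref{eq:finite} and \eqref{eq:fixed} contain no unspecified constants, so they can be used directly. For example, if $d=(0.8,0.6)$, then $I \approx 0.0503$, and $\lambda=0.01$ fails with probability below $0.007$. In general, $\lambda \leq I/\ln(1/\delta)$ guarantees failure probability at most $\delta$, and the constant $I$ cannot be increased.

The results also bear on two suggestions of \citet{mt2012}. One is to use $\lambda_t=1-\theta^{v(t)}$ with $v(t)$ vanishing more slowly than $1/t$. If $tv(t) \to \infty$, then $S_\infty<\infty$, so by Theorem~\ref{thm:iff} the algorithm fails with positive probability for every fixed $\theta$, although this probability tends to zero as $\theta \uparrow 1$. The other is to hold the parameter fixed until a time $t_0 \geq 1$, by taking $v(t)=\{1+(t-t_0)^+\}^{-1}$. This preserves $\eps$-optimality, but it multiplies the exponent in \eqref{eq:rate} by $\theta^{t_0-1}$.

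Two finer questions remain. We have not determined the polynomial factor in \eqref{eq:fixed} when several actions tie for second place, nor the lower-order terms in \eqref{eq:rate}.

\appendix

\section{Proof of Lemma~\ref{lem:ballot}}
\label{S:ballot}

We run time backwards. Let $\HH_t$ be generated by the $\Xbar_{i,n}$ with $n \geq n_i(t)$ and $1 \leq i \leq r$, so that $\HH_t \subset \HH_{t-1}$. If the $t$th action is $i$, then only $Z_i$ changes between times $t$ and $t-1$. If also $n_i(t)=k+1 \geq 2$, then
\begin{equation}
\label{eq:back}
Z_i(t-1)-Z_i(t) = \{Z_i(t)-X_{i,k+1}\}/k.
\end{equation}
By exchangeability, $X_{i,k+1}$ is Bernoulli$(Z_i(t))$ given $\HH_t$. So \eqref{eq:back} has conditional mean zero, conditional variance $Z_i(t)\{1-Z_i(t)\}/k^2$, and absolute value at most $1/k$.

(a) On $[0,1]^r$, the function $f(z)=\prod_{j \neq 2}(z_2-z_j)^+$ takes values in $[0,1]$. It is convex and nonincreasing in each $z_j$ with $j \neq 2$. It is convex and nondecreasing in $z_2$, being a product of nonnegative functions with these properties. Therefore
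\[ \E\{f(Z(t-1)) \mid \HH_t\} \geq f(Z(t)). \]
Indeed, this is Jensen's inequality if the count that changes stays positive. If that count drops to zero, it holds pathwise by our choice of $\Xbar_{i,0}$.

Start this submartingale at time $T$, and stop it when it first vanishes or at time 0. The stopped value is at most the indicator of the event in (a). So that event has probability at least $\E f(Z(T))$. The coordinates of $Z(T)$ are independent and $\E Z_2(T) \geq p_2$. Jensen's inequality in the second coordinate completes the proof.

(b) Let $A=\lceil 12/\eta^2 \rceil$ and $K=AR$. If $N<K$, the bound is trivial for $C_{p,\eta} \geq A^{3/2}$. Otherwise, let $t_0$ be the first time at which $\min\{n_1(t),n_2(t)\}=K$. For $t \geq t_0$, put
\[ h_t = \frac{1}{n_1(t)}+\frac{1}{n_2(t)}, \qquad Y_t = Z_2(t)-Z_1(t)+2Rh_t. \]
Call $t$ \emph{admissible} if $Y_t \geq Rh_t$ and both $Z_1(t)$ and $Z_2(t)$ are within $2\eta$ of $p$. This event belongs to $\HH_t$. On $I_R$, every $t \geq t_0$ is admissible, by (ii), (iii) and $R/K \leq \eta$.

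Suppose $t>t_0$ is admissible. We claim that
\begin{equation}
\label{eq:super}
Y_{t-1} \geq 0 \quad \text{and} \quad \E(e^{-KY_{t-1}} \mid \HH_t) \geq e^{-KY_t}.
\end{equation}
This is clear unless $n_1$ or $n_2$ drops, say from $k+1$ to $k \geq K$. In that case \eqref{eq:back} gives
\[ Y_{t-1}-Y_t = \xi+\frac{2R}{k(k+1)}, \]
where $|\xi| \leq 1/k$, $\E(\xi \mid \HH_t)=0$ and $\E(\xi^2 \mid \HH_t) \geq \eta^2/k^2$. Hence $Y_{t-1} \geq Rh_{t-1}-1/k \geq 0$. Next, use $e^{-y} \geq 1-y+y^2/3$ for $|y| \leq 1$, and $1+y \geq e^{y/2}$ for $0 \leq y \leq 1$. These give
\[ \E(e^{-K\xi} \mid \HH_t) \geq 1+\frac{K^2\eta^2}{3k^2} \geq \exp\Bigl(\frac{K^2\eta^2}{6k^2}\Bigr) \geq \exp\Bigl(\frac{2RK}{k^2}\Bigr), \]
which proves \eqref{eq:super}.

Take $T \geq t_0$ with $n_1(T)=N$. On the event that $T$ is admissible, run $1-e^{-KY_t}$ backwards from $T$, stopping at the first inadmissible time or at $t_0$. By \eqref{eq:super}, this is a nonnegative supermartingale, and its initial value is at most $KY_T$. If all times in $[t_0,T]$ are admissible, its final value is at least $1-e^{-R}>1/2$, because $h_{t_0} \geq 1/K$. So, given $\HH_T$, this happens with probability at most $2KY_T^+$.

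Let $J \in \HH_T$ be the event in (i). We have shown that $\prob\{I_R\} \leq 2K\,\E(Y_T^+\one_J)$. As $T \to \infty$, the bounded variables $Y_T$ converge almost surely to $p-\Xbar_{1,N}+2R/N$, which is at most $3R/N$ on $J$. Hence
\[ \prob\{I_R\} \leq \frac{6AR^2}{N}\,\prob\{J\}. \]
Finally, $J$ restricts a binomial$(N,p)$ variable to at most $2R+1$ values, each of probability $O(N^{-1/2})$. This proves (b).

\section{The exact order of the failure probability}
\label{S:prefactor}

Here we prove the upper bound in \eqref{eq:exact}. By \eqref{eq:fixed}, we may assume $\lambda \leq 1/2$. With $n=\lfloor 1/\lambda \rfloor$, it suffices to show that $\prob\{F\} \leq Cn^{-3/2}\Pi_\infty$. Since the second-best action is unique, we can fix $\eta>0$ with $3\eta \leq \min\{d_2,1-d_2\}$ and $3\eta \leq d_2-d_j$ for all $j \geq 3$. Define
\[ G_1=\#\{t: m(t)=1\}, \qquad G=\#\{t: m(t) \neq 2\}, \qquad W(t)=N_1(t)\{\dhat_1(t)-d_2\}. \]
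For $j \neq 2$, equation \eqref{eq:iterate} gives $\pi_j(t)-\pi_j^0(t)=\sum_{u \leq t}\lambda(1-\lambda)^{t-u}\one\{m(u)=j\} \geq 0$. Summing over $t$,
\begin{equation}
\label{eq:excess}
\sum_t\{\pi_1(t)-\pi_1^0(t)\}=G_1, \qquad \sum_t\{\pi_2^0(t)-\pi_2(t)\}=G.
\end{equation}

\medskip\noindent{\sc Step 1: a change of measure.}
Let $\Q$ be the law of Algorithm~\ref{algo:pl} with two changes to its Step~2(a): the action is drawn from the tilted vector $\tilde\pi(t-1)$ of \eqref{eq:tilt}, and action 1 has reward probability $d_2$. By \eqref{eq:lr}, the density of $\Q$ with respect to $\prob$ on $\A_t$ is
\[ M_t = e^{-\beta_0W(t)} \Big/ \prod_{s<t}\{1-\kappa\pi_1(s)\}. \]
By \eqref{eq:fail} and \eqref{eq:excess}, $F$ is contained, up to a $\prob$-null set, in
\[ F' = \{N_1(\infty)<\infty, \; G_1<\infty, \; W(\infty) \leq 0\}. \]
On $F'$, the density $M_t$ has a limit $M_\infty \in (0,\infty)$. On the set where this limit is finite, $d\Q=M_\infty\,d\prob$ \citep[Sec.~4.3]{durrett2019}. So $\prob\{F'\}=\E_\Q(M_\infty^{-1};F')$. Moreover,
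\[ 1-\kappa\pi_1(s) \leq \{1-\kappa\pi_1^0(s)\}\,e^{-\kappa\{\pi_1(s)-\pi_1^0(s)\}}. \]
By \eqref{eq:excess}, it follows that $M_\infty^{-1} \leq \Pi_\infty\exp\{-\beta_0|W(\infty)|-\kappa G_1\}$ on $F'$. Therefore
\[ \prob\{F\} \leq \Pi_\infty\sum_{k \geq 1}e^{-c(k-1)}\,\Q\{H_k\}, \qquad H_k=\{N_1(\infty)<\infty, \; G_1 \leq k, \; |W(\infty)| \leq k\}. \]
It remains to prove that
\begin{equation}
\label{eq:goal}
\Q\{H_k\} \leq Ck^3n^{-3/2}, \quad k \geq 1.
\end{equation}

\medskip\noindent{\sc Step 2: a coupling with independent actions.}
We construct the process under $\Q$ as follows. Take variables $X_{i,l}$ as in Section~\ref{SS:ballot}, with $p_1=d_2$ and $p_j=d_j$ for $j \geq 2$, and let $X_{i,l}$ be the reward for the $l$th play of action $i$. Independently of these, take independent reference actions $\alpha^0(t)$ with laws $\tilde\pi^0(t-1)$. Let $\GG$ be generated by both families.

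If $\alpha^0(t) \neq 2$, put $\alpha(t)=\alpha^0(t)$. If $\alpha^0(t)=2$, use fresh randomization to \emph{switch} to action $j \neq 2$ with probability
\[ \{\tilde\pi_j(t-1)-\tilde\pi_j^0(t-1)\} \big/ \tilde\pi_2^0(t-1), \]
and otherwise play action 2. These numbers are nonnegative by \eqref{eq:tilt}, because $\pi_i \geq \pi_i^0$ for all $i \neq 2$. Suppressing the time argument and using $\pi_2^0 \geq 1/r$, their sum is
\[ 1-\tilde\pi_2/\tilde\pi_2^0 \leq 1-\pi_2/\pi_2^0 \leq r(\pi_2^0-\pi_2). \]
The resulting action has conditional law $\tilde\pi(t-1)$, as required.

Let $D_t$ be the number of switches through time $t$, and $D=D_\infty$. Since $1+(e-1)y \leq e^{2y}$ for $y \geq 0$, the process $\exp[D_t-2r\sum_{s<t}\{\pi_2^0(s)-\pi_2(s)\}]$ is a supermartingale conditionally on $\GG$. By \eqref{eq:excess} and Ville's inequality,
\begin{equation}
\label{eq:switch}
\Q\{G \leq y, \; (D-2ry)^+=l \mid \GG\} \leq e^{-l} \quad \text{for all integers } y,l \geq 0.
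\end{equation}

Let $n_i(t)$ be the reference counts, so that $|N_i(t)-n_i(t)| \leq D$ for all $i$, and $N_j(t) \geq n_j(t)$ for $j \neq 2$. Almost surely, $N=n_1(\infty)$ is finite and $n_2(\infty)$ is infinite. Define $Z_i(t)$ and $I_R$ from these counts as in Section~\ref{SS:ballot}, with $p=d_2$. Note that $I_R \in \GG$.

\medskip\noindent{\sc Step 3: the remaining actions.}
For $s<n$ we have $w_s \geq (1-\lambda)^{1/\lambda} \geq 1/4$. So $\tilde\pi_j^0(s) \geq 2c_0$ for $j \neq 2$, where $c_0=(1-\kappa)/(8r)$. For $i \geq 1$, let $B_i \in \GG$ be the event that
\[ \max_j|\Xbar_{j,i}-p_j|>\eta, \qquad \text{or} \qquad i \leq n \; \text{ and } \; \min_{j \neq 2}n_j(i)<c_0i. \]
Let $B_0$ be the sure event. The inequality of \citet{hoeffding1963} gives $\Q\{B_i\} \leq Ce^{-ci}$. Let $\rho$ be the largest $i$ for which $B_i$ occurs, and put $u_i=\lceil(i+1)/c_0\rceil>i$. Then $\rho$ is almost surely finite, and $\Q\{u_\rho>n\} \leq Ce^{-cn}$.

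Suppose $u_\rho \leq n$. Then neither $B_{u_\rho}$ nor $B_n$ occurs. Hence $N \geq c_0n$, and $N_j(t)>\rho$ for all $j \neq 2$ and $t \geq u_\rho$. At these times, each $j \geq 3$ satisfies $\dhat_j(t) \leq d_j+\eta<d_2-\eta \leq \dhat_1(t)$, so it is not the leader. Thus
\begin{equation}
\label{eq:regular}
N \geq c_0n \quad \text{and} \quad G \leq k+u_\rho \qquad \text{on } H_k \cap \{u_\rho \leq n\}.
\end{equation}

\medskip\noindent{\sc Step 4: reduction to the ballot event.}
We claim that, on $H_k$, the event $I_R$ occurs for every integer $R \geq k+G+D+\rho$. Condition (i) follows from $|W(\infty)| \leq k$ and $|N_1(\infty)-N| \leq D$. Condition (iii) holds for indices above $\rho$ by the definition of $\rho$, and for the others because $R \geq \rho$.

For (ii), fix $t$ with $n_1(t),n_2(t) \geq 1$. There is a time $u \in [t,t+G]$ with $m(u)=2$, and $|N_i(u)-n_i(t)| \leq G+D$. Averages of numbers in $[0,1]$ satisfy $|\Xbar_{i,a}-\Xbar_{i,a'}| \leq |a-a'|/\max\{a,a'\}$ for $a,a' \geq 1$. Hence
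\[ |\dhat_i(u)-Z_i(t)| \leq (G+D)/n_i(t), \quad i=1,2. \]
This also holds if $N_i(u)=0$, since the right-hand side is then at least 1. As $\dhat_2(u) \geq \dhat_1(u)$, condition (ii) follows.

\medskip\noindent{\sc Step 5: summation.}
Fix $i \geq 0$, and replace the first $i$ terms of each reward sequence by independent copies. If the old sequences satisfy $I_R$, then the new ones satisfy $I_{R+i}$. The new sequences are independent of the reference actions and the discarded terms, which together determine $B_i$ and $N$. So Lemma~\ref{lem:ballot}(b) gives
\begin{equation}
\label{eq:joint}
\Q\{B_i, \; I_R, \; N \geq c_0n\} \leq Ce^{-ci}(R+i)^3n^{-3/2}.
\end{equation}

Put $y_i=k+u_i$. On $H_k \cap \{u_\rho \leq n\}$, the number $G$ is finite by \eqref{eq:regular}, and so $D$ is almost surely finite by the supermartingale in Step~2. Split this event according to the values $\rho=i$ and $(D-2ry_i)^+=l$. On each piece, \eqref{eq:regular} and Step~4 show that $G \leq y_i$, that $N \geq c_0n$, and that $B_i$ and $I_R$ occur, with
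\[ R = k+(2r+1)y_i+l+i \leq C(k+i+l). \]
Conditioning on $\GG$ and applying \eqref{eq:switch} and \eqref{eq:joint}, we obtain
\[ \Q\{H_k\} \leq Ce^{-cn} + Cn^{-3/2}\sum_{i,l \geq 0}e^{-ci-l}(k+i+l)^3 \leq Ck^3n^{-3/2}. \]
This is \eqref{eq:goal}, and the proof of Theorem~\ref{thm:fixed} is complete.

\end{document}
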